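\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Quasi-Variational Inequalities with Unbounded Constraint Maps:
Existence Results through Brouwer's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibrium problems in economics lead to quasi-variational inequalities in which a price determines the feasible set of the other unknowns. Sultana and Valecha proved that such problems are solvable for pseudomonotone, locally upper sign-continuous operators and unbounded feasible sets, under a coercivity condition. Their proof builds on the existence and stability theory of parametric variational inequalities. We give a short proof which uses only separation of convex sets and one application of Brouwer's theorem. No parametric problem is solved and no solution map is formed. As a consequence, the affine map in their theorem may be any continuous map. The same argument yields their two theorems on quasimonotone operators, without the assumption of dual lower semi-continuity.
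\end{abstract}

\section{Introduction}

A quasi-variational inequality (QVI) is a variational inequality (VI) whose feasible set moves with the unknown. For multi-valued operators, the study of these problems goes back to Chan-Pang \cite{chan}. We are concerned with the following class, which arises in models of economic equilibrium. Let $P\subset\R^m$ be non-empty, let $g:\R^n\to\R^m$ be a function, and let $G:\R^n\rightrightarrows\R^n$ and $M:P\rightrightarrows\R^n$ be multi-valued maps. The problem $QVI(\ref{eqA})$ asks for $\bar p\in P$, $\bar y\in M(\bar p)$ and $\bar y^*\in G(\bar y)$ with
\begin{equation}\tag{A}\label{eqA}
\langle g(\bar y),p-\bar p\rangle+\langle\bar y^*,z-\bar y\rangle\geq0
\quad\text{for all }(p,z)\in P\times M(\bar p).
\end{equation}

Aussel et al.\ \cite{ADMS} solved this problem for bounded constraint maps. Sultana-Valecha \cite[Theorem 3.1]{SV} replaced boundedness by a coercivity condition, for affine $g$ and pseudomonotone $G$. They intersect $M(p)$ with a ball and study the set $\Phi(p)$ of solutions of the VI for $G$ on this intersection. They need to know that the truncated constraint map is lower semi-continuous \cite{AS}, that $\Phi(p)$ is non-empty (a KKM argument \cite{AH}), and that $\Phi$ has convex values and closed graph \cite{AC}. Then they apply a second existence theorem, due to Saigal \cite{saigal}, to the multi-valued map $g\circ\Phi$, and remove the truncation by a lemma from \cite{BHS}. The same route is taken in Banach spaces in \cite[Theorem 3.3]{SV2}.

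Our aim is to prove this theorem without the map $\Phi$. If there were no solution, then from every candidate $(p,y)$ we could move $y$ towards an interior point of $M(p)$ which either restores feasibility or violates the Minty inequality at $y$. The same point serves all nearby candidates, so finitely many points suffice. Brouwer's theorem then makes some $y$ an average of the points towards which it should move, and pseudomonotonicity forbids this. Apart from Brouwer's theorem and textbook facts on convex sets, the proof needs three lemmas of a few lines each, all proved below. It works for every continuous $g$. A change in its last step gives the quasimonotone results \cite[Theorems 3.2 and 3.3]{SV} and shows that their hypothesis of dual lower semi-continuity is superfluous.

The tools are classical, and the contribution lies in their arrangement. The combination of a finite open cover with Brouwer's theorem is the method of Browder \cite{browder}. The alternative between restoring feasibility and improving comes from equilibrium theory without ordered preferences \cite{GM,BK,YP}. It was applied to quasi-equilibrium problems, through Michael's selection theorem, by Castellani et al.\ \cite{CGP} and Cotrina et al.\ \cite{CHS}, among others. The closest argument known to us is that of \cite[Theorem 3.1]{CHS}, which also uses the points violating the Minty inequality. There, lower semi-continuity of the map formed by these points is a hypothesis, and the whole problem is assumed to be properly quasimonotone. That result does not cover $QVI(\ref{eqA})$, because the operator $(p,y)\mapsto\{g(y)\}\times G(y)$ need not inherit generalized monotonicity from $G$ (see \cite[Subsection 3.3]{SV}).

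Section \ref{preliminaries} contains the definitions and two of the lemmas. The third lemma, on coercivity, is in Subsection \ref{coercivity}. In Subsection \ref{mainresult} we prove the main theorem, and then its quasimonotone and product versions.

\section{Preliminaries}\label{preliminaries}

We write $\inte C$ and $\co(C)$ for the interior and the convex hull of a set $C$, and $\bar B(0,r)$ for the closed ball of radius $r$ about the origin. A map $M:P\rightrightarrows\R^n$ with non-empty values is \textit{closed} if its graph is closed. It is \textit{lower semi-continuous} if, whenever $p_k\to p$ in $P$, each point of $M(p)$ is a limit of points $x_k\in M(p_k)$.

The assumptions on $G$ are defined as in \cite{SV}. A multi-valued map $\psi$ is \textit{upper sign-continuous} over a convex set $\mathcal O$ if for all $u,v\in\mathcal O$, with $u_s=su+(1-s)v$,
\[
\Big(\inf_{u_s^*\in\psi(u_s)}\langle u_s^*,v-u\rangle\geq0\ \text{ for all }s\in(0,1)\Big)
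\ \Longrightarrow\ \sup_{u^*\in\psi(u)}\langle u^*,v-u\rangle\geq0.
\]
Over a set $K\subseteq\R^n$, the map $G$ is called:
\begin{itemize}
\item[-] \textit{locally upper sign-continuous} if each point of $K$ has a convex open neighbourhood $\mathcal O$ carrying an upper sign-continuous map $\psi$ such that $\psi(u)$ is a non-empty convex compact subset of $G(u)\setminus\{0\}$ for all $u\in\mathcal O$;
\item[-] \textit{pseudomonotone} if $\langle v^*,w-v\rangle\geq0$ implies $\langle w^*,w-v\rangle\geq0$, for all $v,w\in K$, $v^*\in G(v)$ and $w^*\in G(w)$;
\item[-] \textit{quasimonotone} if the same conclusion follows from $\langle v^*,w-v\rangle>0$.
\end{itemize}
The first property implies that $G$ has non-empty values on $K$.

The set of non-trivial solutions of the VI for $G$ on $C$ is
\[
VI^*(G,C)=\{y\in C\mid\exists\,y^*\in G(y)\setminus\{0\}\text{ with }\langle y^*,x-y\rangle\geq0\ \forall\,x\in C\}.
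\]
To express that $z$ violates the Minty inequality at $y$, we write
\[
z\prec y\quad\Longleftrightarrow\quad\langle z^*,y-z\rangle>0\ \text{ for some }z^*\in G(z).
\]
For fixed $z$, the set $\{y\mid z\prec y\}$ is a union of open half-spaces, and hence open.

We use the separation theorems, and their consequence that $L^{**}=L$ for a closed convex cone $L$, where $L^*=\{a\mid\langle a,d\rangle\geq0\ \forall\,d\in L\}$. If $C$ is convex, $y\in C$ and $v\in\inte C$, then the segment $(y,v]$ lies in $\inte C$; in particular, a non-empty interior is dense in $C$. If $P$ is non-empty, convex and compact, then the nearest point projection $\pi_P$ is continuous, and for $p\in P$,
\begin{equation}\label{proj}
p=\pi_P(p-w)\quad\Longleftrightarrow\quad\langle w,q-p\rangle\geq0\ \text{ for all }q\in P.
\end{equation}
The only other result which we take for granted is the following.

\begin{theorem}[Brouwer]\label{brouwer}
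A continuous function from a non-empty convex compact subset of a Euclidean space into itself has a fixed point.
\end{theorem}

The first lemma is a standard fact (see \cite[Theorem 5.9]{RW}).

\begin{lemma}\label{open}
Let $M:P\rightrightarrows\R^n$ be lower semi-continuous with non-empty convex values. Then $\{p\in P\mid z\in\inte M(p)\}$ is open in $P$ for each $z\in\R^n$.
\end{lemma}
\begin{proof}
Let $p_k\to p$ with $z\notin\inte M(p_k)$. Separation gives unit vectors $a_k$ with $\langle a_k,x-z\rangle\leq0$ for all $x\in M(p_k)$. Along a subsequence, $a_k$ tends to a unit vector $a$. By lower semi-continuity, $\langle a,x-z\rangle\leq0$ for all $x\in M(p)$. Hence $z\notin\inte M(p)$.
\end{proof}

The second is a form of Minty's lemma (compare \cite{AH} and \cite[Lemma 3.1]{AC}). What matters for us is that the point $z$ can be taken in the interior.

\begin{lemma}\label{minty}
Let $C$ be convex with non-empty interior, and let $G$ be locally upper sign-continuous over $C$. If $y\in C\setminus VI^*(G,C)$, then there are points $z\in\inte C$, arbitrarily close to $y$, with $z\prec y$.
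\end{lemma}
\begin{proof}
Take $\mathcal O$ and $\psi$ at the point $y$. Let $L$ be the closure of the convex cone $\{t(v-y)\mid t>0,\ v\in\inte C\}$. Since $C-y\subseteq L$ and $y\notin VI^*(G,C)$, the convex compact set $\psi(y)$ does not meet $L^*$. Strict separation gives $d\in L^{**}=L$ with
\[
\max_{y^*\in\psi(y)}\langle y^*,d\rangle<0.
\]
This inequality survives small perturbations and positive rescalings of $d$. So we may take $d=v-y$, with $v\in\mathcal O\cap\inte C$ as close to $y$ as we wish. By upper sign-continuity of $\psi$, there are $z\in(y,v)\subseteq\inte C$ and $z^*\in\psi(z)\subseteq G(z)$ with $\langle z^*,v-y\rangle<0$. As $y-z$ is a negative multiple of $v-y$, we have $z\prec y$.
\end{proof}

\section{Existence Results}

\subsection{Coercivity Condition and Truncation}\label{coercivity}

The coercivity condition of \cite{SV} at a point $p\in P$ reads:
\begin{align*}
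\mathcal C(p):\qquad&\exists\,r_p>0\ \text{ such that }\ \forall\,y\in M(p)\setminus\bar B(0,r_p)\ \ \exists\,z\in M(p)\ \text{ with}\\
&\norm z<\norm y\ \text{ and }\ \langle y^*,z-y\rangle\leq0\ \text{ for all }y^*\in G(y).
\end{align*}
It is used only in the usual truncation argument (see \cite{BHS,SV}), which we include for completeness. Put $M_r(p)=M(p)\cap\bar B(0,r)$.

\begin{lemma}\label{trunc}
Let $M(p)$ be convex with non-empty interior, and let $\mathcal C(p)$ hold. If $r>r_p$ and $M_r(p)\neq\emptyset$, then $\inte M_r(p)\neq\emptyset$ and $VI^*(G,M_r(p))\subseteq VI^*(G,M(p))$.
\end{lemma}
\begin{proof}
For each $y\in M_r(p)$ there is $a\in M(p)$ with $\norm a<r$ and $\langle y^*,a-y\rangle\leq0$ for all $y^*\in G(y)$: take $a=y$ if $\norm y<r$, and use $\mathcal C(p)$ otherwise. Thus the open ball of radius $r$ meets $M(p)$, and so it meets the dense subset $\inte M(p)$. This proves the first claim.

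Now let $y\in VI^*(G,M_r(p))$, with associated vector $y^*$, and let $x\in M(p)$. For small $t>0$ we have $(1-t)a+tx\in M_r(p)$, and therefore
\[
0\leq(1-t)\langle y^*,a-y\rangle+t\langle y^*,x-y\rangle\leq t\langle y^*,x-y\rangle.\qedhere
\]
\end{proof}

\subsection{Fixed Point Argument and General Existence Results}\label{mainresult}

For affine $g$, the hypotheses of the next theorem are exactly those of \cite[Theorem 3.1]{SV}.

\begin{theorem}\label{pseudo}
Let $P\subset\R^m$ be non-empty, convex and compact, and let $g:\R^n\to\R^m$ be continuous. Assume the following:
\begin{enumerate}[label=(\roman*)]
\item $M:P\rightrightarrows\R^n$ is closed and lower semi-continuous, and each $M(p)$ is convex with non-empty interior;
\item $G:\R^n\rightrightarrows\R^n$ is locally upper sign-continuous and pseudomonotone over $\co(M(P))$;
\item $\mathcal C(p)$ holds for all $p\in P$, and there is $r>\sup_{p\in P}r_p$ such that $M_r(p)\neq\emptyset$ for all $p\in P$.
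\end{enumerate}
Then $QVI(\ref{eqA})$ has a solution with $\bar y^*\neq0$.
\end{theorem}
\begin{proof}
Suppose not. Put $B=\bar B(0,r)$ and $Z=P\times B$, and consider the compact set
\[
E=\{(p,y)\in Z\mid p=\pi_P(p-g(y))\}.
\]
Every $(p,y)\in E$ satisfies $y\notin VI^*(G,M(p))$, since otherwise it would be a solution by (\ref{proj}).

\smallskip
\textit{Step 1: an open cover.} For $z\in B$, let
\[
W_z=\big\{(p,y)\in Z\ \big|\ z\in\inte M(p)\ \text{ and }\ \big[\,y\notin M(p)\text{ or }z\prec y\,\big]\big\}.
\]
This set is open in $Z$, by Lemma \ref{open} and the closedness of $M$. Each $(p,y)\in E$ lies in some $W_z$. Indeed, Lemma \ref{trunc} gives $\inte M_r(p)\neq\emptyset$ and $y\notin VI^*(G,M_r(p))$. If $y\notin M(p)$, then any $z\in\inte M_r(p)$ will do. If $y\in M(p)$, then Lemma \ref{minty} with $C=M_r(p)$ provides $z$.

\smallskip
\textit{Step 2: a fixed point.} Cover $E$ by finitely many sets $W_{z_1},\dots,W_{z_k}$. Let $\lambda_j:Z\to[0,\infty)$ be continuous and positive exactly on $W_{z_j}$ (the distance to $Z\setminus W_{z_j}$, or $1$ if that set is empty). The continuous function
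\begin{equation}\label{map}
(p,y)\longmapsto\left(\pi_P\big(p-g(y)\big),\ \frac{y+\sum_j\lambda_j(p,y)\,z_j}{1+\sum_j\lambda_j(p,y)}\right)
\end{equation}
maps $Z$ into itself, so it has a fixed point $(\bar p,\bar y)$ by Theorem \ref{brouwer}. The first coordinate shows that $(\bar p,\bar y)\in E$. Hence $J=\{j\mid\lambda_j(\bar p,\bar y)>0\}$ is non-empty. The second coordinate gives $\sum_{j\in J}\lambda_j(\bar p,\bar y)(z_j-\bar y)=0$, so $\bar y$ is a convex combination of the points $z_j$, $j\in J$. These points lie in $\inte M(\bar p)$, and so $\bar y\in M(\bar p)$. The definition of $W_{z_j}$ now forces $z_j\prec\bar y$ for every $j\in J$. Thus
\begin{equation}\label{key}
\bar y\in\co\{z_j\mid j\in J\},\quad\text{where }z_j\in\inte M(\bar p)\text{ and }z_j\prec\bar y\text{ for all }j\in J.
\end{equation}

\textit{Step 3: the contradiction.} Pick any $y^*\in G(\bar y)$. By (\ref{key}), $\langle y^*,z_j-\bar y\rangle\geq0$ for some $j\in J$. Pseudomonotonicity gives $\langle z^*,z_j-\bar y\rangle\geq0$ for all $z^*\in G(z_j)$, which contradicts $z_j\prec\bar y$.
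\end{proof}

Monotonicity was used only in Step 3. For a quasimonotone map, it is enough to carry out that step at a point near $\bar y$, a device taken from Aussel-Hadjisavvas \cite[Proposition 2.1]{AH}. This gives \cite[Theorem 3.2]{SV} for continuous $g$ and without dual lower semi-continuity of $G$.

\begin{theorem}\label{quasi}
Theorem \ref{pseudo} remains true when ``pseudomonotone'' is replaced by ``quasimonotone'' in hypothesis (ii).
\end{theorem}
\begin{proof}
Steps 1 and 2 are unchanged, so we only have to show that (\ref{key}) is impossible. It implies $\bar y\in\inte M(\bar p)$. A non-zero linear function has no minimum at an interior point, so $\bar y\notin VI^*(G,M(\bar p))$. By Lemma \ref{minty}, there is $w\in M(\bar p)$ with $w\prec\bar y$, so close to $\bar y$ that $z_j\prec w$ for all $j\in J$.

Pick $w^*\in G(w)$ with $\langle w^*,\bar y-w\rangle>0$. By (\ref{key}), $\langle w^*,z_j-w\rangle>0$ for some $j\in J$. Quasimonotonicity gives $\langle z^*,z_j-w\rangle\geq0$ for all $z^*\in G(z_j)$, which contradicts $z_j\prec w$.
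\end{proof}

The following example shows that the discarded hypotheses are actual restrictions.

\begin{example}
Let $P=[0,1]^2$, $M(p)=[p_1,\infty)\times[0,\infty)$ and $g(y)=(y_2,y_2^2)$, and let $G$ be the subdifferential of $y\mapsto\max\{y_1,y_2\}$. The map $G$ is monotone and upper semi-continuous, and its values are non-empty convex compact subsets of the segment joining $(1,0)$ and $(0,1)$. Hence (ii) holds with $\psi=G$. Hypothesis (i) is clear, and (iii) holds with $r_p=1$, $z=(p_1,0)$ and $r=2$. So Theorems \ref{pseudo} and \ref{quasi} apply.

Here the solution set of the VI on $M_r(p)$ is $\Phi(p)=\{p_1\}\times[0,p_1]$, and $g(\Phi(p))$ is not convex when $p_1>0$. Moreover, dual lower semi-continuity over $\co(M(P))=\R^2_+$ would require, for $u_k\to u$ and $v$ in this set,
\[
\liminf_k\sup_{u_k^*\in G(u_k)}\langle u_k^*,v-u_k\rangle\leq0\ \Longrightarrow\ \sup_{u^*\in G(u)}\langle u^*,v-u\rangle\leq0.
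\]
This fails for $u_k=(1+\frac1k,1)$, $u=(1,1)$ and $v=(0,2)$.
\end{example}

Finally, let $n=n_1+\dots+n_N$, and let
\begin{equation}\label{prod}
G(y)=\prod_{i=1}^NG_i(y_i),\qquad M(p)=\prod_{i=1}^NM_i(p),
\end{equation}
where $G_i:\R^{n_i}\rightrightarrows\R^{n_i}$ and $M_i:P\rightrightarrows\R^{n_i}$. Quasimonotonicity does not pass to products, but the function (\ref{map}) can be formed block by block. This gives \cite[Theorem 3.3]{SV}, with the same two improvements.

\begin{theorem}\label{product}
Let $P$ and $g$ be as in Theorem \ref{pseudo}, and let $G$ and $M$ be given by (\ref{prod}). Assume that each pair $(G_i,M_i)$ satisfies the hypotheses of Theorem \ref{quasi}, with its own radius $r_i$. Then $QVI(\ref{eqA})$ has a solution with $\bar y_i^*\neq0$ for every $i$.
\end{theorem}
\begin{proof}
Let $B_i$ be the ball $\bar B(0,r_i)$ of $\R^{n_i}$. Put $Z=P\times\prod_iB_i$ and define $E\subseteq Z$ as before. For $z\in B_i$, define the open set $W_{i,z}\subseteq Z$ in the same way as $W_z$, with $G_i,M_i,y_i$ in place of $G,M,y$.

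Suppose that the theorem fails. Then each $(p,y)\in E$ has a block with $y_i\notin VI^*(G_i,M_i(p))$, and Step 1 places $(p,y)$ in some $W_{i,z}$. Cover $E$ by finitely many sets $W_{i,z_{ij}}$, and choose functions $\lambda_{ij}$ as in Step 2. Consider the continuous self-map of $Z$ with components
\[
\pi_P\big(p-g(y)\big)\qquad\text{and}\qquad
\frac{y_i+\sum_j\lambda_{ij}(p,y)\,z_{ij}}{1+\sum_j\lambda_{ij}(p,y)},\quad i=1,\dots,N,
\]
where an empty sum is zero. It has a fixed point $(\bar p,\bar y)$. This point lies in $E$, so $\lambda_{ij}(\bar p,\bar y)>0$ for some $i$ and $j$. For this $i$, Step 2 yields (\ref{key}) for $G_i$, $M_i$ and $\bar y_i$. The proof of Theorem \ref{quasi} shows that this is impossible.
\end{proof}

\begin{remark}
In the application to pure exchange economies \cite[Theorem 4.1]{SV}, the normal operators of the utility functions are assumed to be dually lower semi-continuous only so that \cite[Theorem 3.3]{SV} can be invoked. Theorem \ref{product} can be used there instead. The alternative existence result \cite[Theorem 3.4]{SV}, which concerns upper semi-continuous operators without monotonicity, is a separate statement and is not treated here.
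\end{remark}

\end{document}
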